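# Quadratic Speedup and Exponential Slowdown from Nesterov's Restarting Strategy in an Infeasible Arc-search Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iida and Yamashita added a momentum term to an infeasible arc-search interior-point method for linear programming, and obtained the iteration bound already known without momentum. We determine how much this term can change the number of iterations on a single problem. Let $K_\beta$ be the number of iterations with restarting parameter $\beta$, let $n$ be the number of variables, and let $L$ be the logarithm of the required gap reduction. Up to factors polynomial in $n$ and $\log L$, we prove that $K_\beta\ge\min\{K_0,\sqrt{K_0/\beta}\}$, so the speedup is at most quadratic. We construct problems on which this bound is attained: momentum reduces about $L$ iterations to about $\sqrt L$. There is no such limit in the other direction. On a second family, $K_0$ is polynomial in $n$, whereas $K_\beta$ is $2^{\Omega(n^{1/9})}$.

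**Keywords:** interior-point method, arc-search, Nesterov's restarting strategy, iteration complexity, linear programming.

## 1 Introduction

Primal-dual interior-point methods solve linear programming (LP) problems by tracing a central path; see Wright [12]. Infeasible variants start from a point that violates the equality constraints, and reduce the residuals together with the duality measure $\mu$. The arc-search method of Yang and Yamashita [15] does this along ellipsoidal arcs, and reaches $\mu\le\epsilon$ in $O(nL)$ iterations, where $L=\ln(\mu_0/\epsilon)$. For recent developments of arc-search, see [13, 14].

In smooth convex minimization, Nesterov's momentum [11] reduces the iteration bound of the gradient method to its square root. Morshed and Noor-E-Alam [10] brought momentum into the affine scaling method, and Iida and Yamashita [6] brought it into the method of [15]. The bound in [6] is again $O(nL)$, and the savings reported for a Mehrotra-type variant are a few percent. This leaves a basic question. Can the momentum term produce anything like Nesterov's square root in an interior-point method, and can it do harm? We know of no earlier result that separates the iteration counts of the two methods, or that bounds one in terms of the other.

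The closest theory concerns a fixed, feasible central path. Allamigeon, Benchimol, Gaubert and Joswig [1], building on [3], constructed paths that need exponentially many line segments. Allamigeon, Dadush, Loho, Natura and Végh [2] showed that a long step requires a *polarized* piece of the path, and gave a method that uses the minimum number of segments up to a polynomial factor. Thus no method that follows the same path along line segments can beat theirs by more than a polynomial factor. Monteiro and Tsuchiya [9] showed that the predictor-corrector method crosses long straight pieces in a doubly logarithmic number of steps.

The momentum term of [6] changes the path itself, because it reduces the primal residual faster than $\mu$. The iterates therefore drift across the surface of analytic centers of Mizuno, Todd and Ye [8]. Haeser, Hinder and Ye [5] studied how such unequal rates affect the multipliers. We study how they affect the number of iterations.

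We prove three results about Algorithm 1 of [6].

1. The speedup from momentum is at most quadratic, up to factors polynomial in $n$ and $\log L$.
2. A quadratic speedup occurs. On problems with $n=O(\log L)$, momentum reduces $\Omega(L/\log L)$ iterations to $\sqrt L\,(\log L)^{O(1)}$. On these problems it also beats, by a factor exponential in $n$, every method that follows the original infeasible central path along line segments in a neighborhood of constant width.
3. Momentum can increase $(\log L)^{O(1)}$ iterations to $L/(\log L)^{O(1)}$.

The notion of polarization and its analysis through singular values come from [2]. Our folding step is a form of the recursion in [1, 3]. The new ingredients are a bound on the drift caused by momentum, and problems in which this drift switches the folds off or on.

Section 2 recalls the algorithm, and Section 3 states the results. Section 4 proves the limit on the speedup. Section 5 constructs the two families of problems, and Section 6 concludes.

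### 1.1 Notations

We write $x\circ s$ for the componentwise product, $e$ for the vector of ones, and $X$ for the diagonal matrix of $x$. The vector $1_N$ is the indicator of an index set $N$. The norm $\|\cdot\|$ is Euclidean, vector inequalities are componentwise, and $\log$ has base 2. The constants $C,C_1,C_2,\dots$ and those in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Preliminaries

For $A\in\mathbb R^{m\times n}$, consider the primal-dual pair
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top\lambda: A^\top\lambda+s=c,\ s\ge0\}.$$
Put $r_b(x)=Ax-b$, $r_c(\lambda,s)=A^\top\lambda+s-c$ and $\mu=x^\top s/n$. We fix the neighborhood parameter at $1/4$, the value used in the experiments of [6]:
$$\mathcal N=\{(x,\lambda,s): (x,s)>0,\ \|x\circ s-\mu e\|\le\mu/4\}.$$
Our assumptions are those of [6].

**Assumption 2.1.**

- (A1) Both problems have interior feasible points.
- (A2) $A$ has full row rank.
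- (A3) The initial point $(x^0,\lambda^0,s^0)$ lies in $\mathcal N$. For some $\rho\ge1$, an optimal solution $(x^*,\lambda^*,s^*)$ satisfies $x^*\le\rho x^0$ and $s^*\le\rho s^0$.

### 2.1 Arc-search with Nesterov's restarting strategy

Let
$$\mathcal K(x,s)=\begin{bmatrix}A&0&0\\0&A^\top&I\\S&0&X\end{bmatrix}.$$

**Algorithm 1** ([6]). Given $\beta\in[0,1)$ and $\epsilon\in(0,\mu_0)$, repeat the following steps for $k=0,1,\dots$ while $\mu_k>\epsilon$.

1. If $k>0$ and $\delta^k=x^k-x^{k-1}\ne0$, set
$$\beta_k=\min\left\{\frac{\beta}{\|X_k^{-1}\delta^k\|_\infty},\ \min_j\left|\frac{r_b(x^k)_j}{r_b(x^k)_j-r_b(x^{k-1})_j}\right|\right\},$$
omitting terms with a zero denominator. Accept $z^k=x^k+\beta_k\delta^k$ if $(z^k,\lambda^k,s^k)\in\mathcal N$. In all other cases set $z^k=x^k$. Put $\mu_k^z=(z^k)^\top s^k/n$.

2. Solve
$$\begin{aligned}\mathcal K(z^k,s^k)(\dot z,\dot\lambda,\dot s)&=(r_b(z^k),\,r_c(\lambda^k,s^k),\,z^k\circ s^k),\\ \mathcal K(z^k,s^k)(\ddot z,\ddot\lambda,\ddot s)&=(0,\,0,\,-2\dot z\circ\dot s).\end{aligned}$$
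Put $x(\alpha)=z^k-\dot z\sin\alpha+\ddot z(1-\cos\alpha)$, and define $\lambda(\alpha)$ and $s(\alpha)$ likewise.

3. Take the largest $\alpha_k\in(0,\pi/2]$ such that, for all $\alpha\in(0,\alpha_k]$,
$$(x(\alpha),s(\alpha))>0,\qquad \|x(\alpha)\circ s(\alpha)-(1-\sin\alpha)\mu_k^ze\|\le\tfrac12(1-\sin\alpha)\mu_k^z.\tag{1}$$

4. Obtain $(x^{k+1},\lambda^{k+1},s^{k+1})$ by adding to the arc point at $\alpha_k$ the solution of
$$\mathcal K(x(\alpha_k),s(\alpha_k))(\Delta x,\Delta\lambda,\Delta s)=\big(0,\,0,\,(1-\sin\alpha_k)\mu_ke-x(\alpha_k)\circ s(\alpha_k)\big).$$

If (1) holds for all $\alpha<\pi/2$, the arc ends at an optimal solution, and we stop with $\alpha_k=\pi/2$ and $\mu_{k+1}=0$. The case $\beta=0$ is the method of [15].

We call a run *regular* if all its iterates with $\mu_k>0$ lie in $\mathcal N$. Regularity is asserted for every $\beta$ in [6, Lemma 4.6], by reference to the case $\beta=0$. Since Step 3 uses $\mu_k^z$ while Step 4 uses $\mu_k$, we do not rely on that statement. Lemma 4.1 proves regularity for $\beta\le1/(50\sqrt n)$, which covers all our examples.

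Put $t_k=\mu_k/\mu_0$. Since $\Delta x^\top\Delta s=0$, we have $t_{k+1}=(1-\sin\alpha_k)t_k$. Steps 2–4 multiply both residuals by this same factor. By induction,
$$r_c(\lambda^k,s^k)=t_kr_c(\lambda^0,s^0),\qquad r_b(x^k)=p_kr_b(x^0),\qquad r_b(z^k)=\eta_kt_kr_b(x^0),\tag{2}$$
where $p_k=\eta_{k-1}t_k$ and $1=\eta_{-1}=\eta_0\ge\eta_1\ge\dots\ge0$. Indeed, if the momentum is accepted and $r_b(x^k)\neq0$, then Step 1 gives
$$1-\frac{\eta_k}{\eta_{k-1}}=\min\left\{1,\ \frac{\beta\,(p_{k-1}/p_k-1)}{\|X_k^{-1}\delta^k\|_\infty}\right\}.\tag{3}$$
Otherwise we take $\eta_k=\eta_{k-1}$. By (2), the test $\mu_k\le\epsilon$ implies the residual tests in the theoretical stopping criterion of [6].

## 3 The main results

Fix a problem, an initial point and $\epsilon$. Let $K_\beta$ be the number of iterations of Algorithm 1, and put
$$L=\ln(\mu_0/\epsilon),\qquad Q=6\rho^2n,\qquad M=\frac{8Q}{1-\beta}.$$

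**Theorem 3.1.** *Let $\beta\in[0,1)$, and suppose that the run with parameter $\beta$ is regular. Then*
$$K_0=O\left(nM^2K_\beta\left(K_\beta\log\frac{1+\beta}{1-\beta}+\log(M+L)\right)\right).$$
*If $Ax^0=b$, then both $K_0/K_\beta$ and $K_\beta/K_0$ are $O(nM^2\log(M+L))$.*

For $\rho=O(1)$ and $\beta\le1/2$, the first bound becomes
$$K_0=O\big(n^3(\beta K_\beta^2+K_\beta\log(2n+L))\big).$$
The next theorem shows that the term $\beta K_\beta^2$ is sharp in both $\beta$ and $K_\beta$, up to a polynomial in $n$.

**Theorem 3.2.** *Let $r$ be a sufficiently large integer, and let $2^{-r}\le\beta\le1/(150\sqrt r)$. There are a problem with $n\le9r$, an initial point with $\rho=2$, and a threshold with $L=\Theta(2^r)$, such that*
$$K_0=\Omega(L/r),\qquad K_\beta=O\big(r^4\sqrt{L/\beta}\big).$$

The roles of $K_0$ and $K_\beta$ in the first bound of Theorem 3.1 cannot be exchanged.

**Theorem 3.3.** *Let $r$ be a sufficiently large integer. There are a problem with $n=\Theta(r^9)$, an initial point with $\rho=2$, and a threshold with $L=\Theta(r^82^r)$, such that for $\beta=1/(50\sqrt n)$,*
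$$K_0=O(n^4),\qquad K_\beta=\Omega(2^r/r).$$

Both families have exponentially large $L$. A superpolynomial $L$ is necessary for such separations, because both methods stop within $\mathrm{poly}(n)(1+L)$ iterations.

## 4 Theoretical proof

Fix $\beta$. Throughout this section, "a run" means either the run with parameter $\beta$, assumed regular, or the run with parameter $0$. We use the same constant $M$ for both.

Let $0\le p\le t\le1$ and $t>0$. A pair $(x,s)>0$ is a *$(p,t)$-point* if, for some $\lambda$,
$$r_b(x)=p\,r_b(x^0),\qquad r_c(\lambda,s)=t\,r_c(\lambda^0,s^0),\qquad \tfrac{1-\beta}{2}\,t\mu_0e\le x\circ s\le3t\mu_0e.\tag{4}$$
We also apply this name to $x$ alone. Such points exist: by (A1) and convexity, the problems with these residuals have interior points, and hence a central path.

The iterate $x^k$ is a $(p_k,t_k)$-point. Step 1 gives $|z^k-x^k|\le\beta x^k$, so $|\mu_k^z-\mu_k|\le\beta\mu_k$. By (1), the arc point with $1-\sin\alpha=t/t_k$ is therefore an $(\eta_kt,t)$-point. This includes $z^k$ itself.

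The following definition adapts that of [2]. An interval $[t^-,t^+]\subset(0,1]$ is *$\Gamma$-polarized for* $E\subset[0,1]$ if there are a partition $B\cup N$ of the indices and a vector $y>0$ such that, with $y(t)=(y_B,ty_N)$,
$$\Gamma^{-1}y(t)\le x\le\Gamma y(t)$$
for every $(\eta t,t)$-point $x$ with $\eta\in E$ and $t\in[t^-,t^+]$.

**Proposition 4.1.** *Let $[t^-,t^+]$ be $\Gamma$-polarized for $E$, where $\Gamma\ge M$. The number of iterations of a run with $\eta_k\in E$ and $t_k\in[t^-,t^+]$ is*
$$O\big(nM^2\log\Gamma+n\log(2+\log(t^+/t^-))\big).$$

We postpone its proof to Section 4.2, and first settle regularity.

**Lemma 4.1.** *If $\beta\le1/(50\sqrt n)$, then Algorithm 1 is regular, and the acceptance test in Step 1 never fails.*

*Proof.* Suppose that iterate $k$ lies in $\mathcal N$ and $\mu_{k+1}>0$. Write $(x,s)=(x(\alpha_k),s(\alpha_k))$. By (1),
$$\|x\circ s-\mu_{k+1}e\|\le\left(\tfrac{1+\beta}2+\beta\sqrt n\right)\mu_{k+1}\le0.53\,\mu_{k+1}.$$
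We use the inequality $\|u\circ v\|\le2^{-3/2}\|u+v\|^2$, valid when $u^\top v\ge0$ ([7], [12, Lemma 5.3]). With $u=(S/X)^{1/2}\Delta x$ and $v=(X/S)^{1/2}\Delta s$, it gives
$$\|x^{k+1}\circ s^{k+1}-\mu_{k+1}e\|=\|\Delta x\circ\Delta s\|\le2^{-3/2}\frac{0.53^2}{0.47}\,\mu_{k+1}\le0.212\,\mu_{k+1}.$$
For $a\in[0,1]$,
$$(x+a\Delta x)\circ(s+a\Delta s)=(1-a)\,x\circ s+a\mu_{k+1}e+a^2\Delta x\circ\Delta s>0.$$
Hence the new iterate is positive and lies in $\mathcal N$.

Now let $|z-x^{k+1}|\le\beta x^{k+1}$ and $\mu^z=z^\top s^{k+1}/n$. Then $\mu^z\ge0.98\,\mu_{k+1}$, and
$$\|z\circ s^{k+1}-\mu^ze\|\le\|z\circ s^{k+1}-\mu_{k+1}e\|\le(0.212+1.212\,\beta\sqrt n)\mu_{k+1}\le\mu^z/4.\qquad\square$$

### 4.1 The limit on the speedup

We begin by comparing points with different parameters. For given $(p,t)$, put
$$\hat x=(1-p)x^*+px^0,\qquad \hat s=(1-t)s^*+ts^0.$$
Part (i) of the next lemma is the usual estimate for infeasible methods; compare [12, Lemma 6.3].

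**Lemma 4.2.** *Let $(x,s)$ be a $(p,t)$-point, let $x'$ be a $(p',t')$-point, and let $\kappa\ge1$.*

*(i) Each of $s^\top\hat x$, $s^\top x^*$, $p\,s^\top x^0$, $x^\top s^*$ and $t\,x^\top s^0$ is at most $Qt\mu_0$.*

*(ii) If $p'\le\kappa p$ and $t'\le\kappa t$, then $x'\le M\kappa x$.*

*(iii) If $t'=t$ and $s^\top x^0\le\kappa Q\mu_0$, then $x'\le M\kappa x$.*

*Proof.* We have $x-\hat x\in\ker A$ and $s-\hat s\in\operatorname{Im}A^\top$. Using $(x^*)^\top s^*=0$, (A3) and $p\le t$, we get
$$s^\top\hat x+x^\top\hat s=x^\top s+\hat x^\top\hat s\le3nt\mu_0+3\rho nt\mu_0\le6\rho nt\mu_0.$$
Since $x^*\le\rho\hat x$, $px^0\le\hat x$, $s^*\le\rho\hat s$ and $ts^0\le\hat s$, part (i) follows.

Let $\hat x'=(1-p')x^*+p'x^0$. From $(x'-\hat x')^\top(s-\hat s)=0$ and (i),
$$s^\top x'\le\hat s^\top x'+s^\top\hat x'\le Q\mu_0(t'+2t)+p's^\top x^0.$$
Under the hypothesis of either (ii) or (iii), the right side is at most $4\kappa Qt\mu_0$. By (4), $x_i'/x_i\le s^\top x'/(x_is_i)\le M\kappa$. $\square$

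Along one arc, each coordinate either keeps its size or shrinks in proportion to $t$.

**Lemma 4.3.** *Let $t\in[t_{k+1},t_k]$ be positive, and let $x$ be the arc point with $1-\sin\alpha=t/t_k$. For each $i$,*
$$x_i\ge z_i^k/4\qquad\text{or}\qquad x_i\le8(t/t_k)z_i^k.$$

*Proof.* Put $u_i=\dot z_i/z_i^k$ and $v_i=\dot s_i/s_i^k$. Then $u_i+v_i=1$, so $u_iv_i\le1/4$. The last rows of the systems in Step 2 give
$$\frac{x_i(\alpha)}{z_i^k}+\frac{s_i(\alpha)}{s_i^k}=2-\sin\alpha-2u_iv_i(1-\cos\alpha)\ge\frac12.$$
Thus one of the two ratios is at least $1/4$. Their product is at most $2t/t_k$, by (1) and $z_i^ks_i^k\ge\frac34\mu_k^z$. $\square$

For each iteration $k$, let $I_k=[\max\{t_{k+1},\epsilon/\mu_0\},\,t_k]$.

**Lemma 4.4.** *The interval $I_k$ is $8M$-polarized for $\{\eta_k\}$.*

*Proof.* Let $t^-$ be the left end of $I_k$, and let $x^-$ be the arc point there. For any $(\eta_kt,t)$-point $x$ with $t\in I_k$, Lemma 4.2(ii) gives
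$$\frac{x^-}{M}\le x\le Mz^k,\qquad \frac{t}{Mt_k}z^k\le x\le\frac{Mt}{t^-}x^-.$$
Let $B=\{i:x_i^-\ge z_i^k/4\}$, let $N$ be its complement, and put $y=(z_B^k,z_N^k/t_k)$. Use the first pair of inequalities on $B$. Use the second pair and Lemma 4.3 on $N$. $\square$

Next we bound the drift from the path $p=t$, which the method without momentum follows. The difficulty is that a single momentum step may reduce $\eta_k$ by a large factor, even to zero.

**Lemma 4.5.** *Let $\gamma=(1-\beta)/(1+\beta)$ and $R=\gamma^{-k}$, and let $0<t\le t_k$. Every $(\eta_kt,t)$-point $(x,s)$ and every $(t,t)$-point $\tilde x$ satisfy*
$$M^{-1}x\le\tilde x\le M^3Rx.$$

*Proof.* Lemma 4.2(ii) gives the first inequality. It also gives the second if $\eta_k\ge1/R$.

Otherwise, there is a first index $j\le k$ with $\eta_j<\gamma\eta_{j-1}$, and $\eta_{j-1}\ge1/R$. Put
$$\phi=1-\frac{\eta_j}{\eta_{j-1}}>\frac{2\beta}{1+\beta},\qquad \bar x=x^j+\frac{z^j-x^j}{\phi}.$$
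By (2), $A\bar x=b$. Since $|z^j-x^j|\le\beta x^j$, we have $\frac{1-\beta}2x^j\le\bar x\le2x^j$.

Now $(\bar x-x^*)^\top(s-\hat s)=0$. Lemma 4.2(i) and $t\le t_j$ give
$$s^\top\bar x\le2(x^j)^\top(s^*+ts^0)+s^\top x^*\le5Qt_j\mu_0.$$
The initial point is a $(1,1)$-point, and $p_j\ge t_j/R$. Lemma 4.2(ii) therefore gives $x^0\le(MR/t_j)x^j$. Consequently,
$$s^\top x^0\le\frac{10}{1-\beta}MRQ\mu_0\le M^2RQ\mu_0,$$
and Lemma 4.2(iii) applies with $\kappa=M^2R$. $\square$

*Proof of Theorem 3.1.* Both runs are finite by Lemma 4.6 below. The $K_\beta$ intervals $I_k$ of the momentum run cover $[\epsilon/\mu_0,1]$. By Lemmas 4.4 and 4.5, each of them is $8M^4\gamma^{-K_\beta}$-polarized for $\{1\}$. The run without momentum has $\eta_k=1$ throughout. Applying Proposition 4.1 to that run on each interval and summing gives the first bound.

If $Ax^0=b$, both runs have $\eta_k=1$ throughout. By Lemma 4.4, the intervals of either run are $8M$-polarized for $\{1\}$. Proposition 4.1 then applies to the other run. $\square$

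### 4.2 Proof for Proposition 4.1

At iteration $k$, write $(z,s)=(z^k,s^k)$ and $t=t_k$, and put
$$u=Z^{-1}\dot z,\qquad v=S^{-1}\dot s,\qquad \omega=\|u\circ v\|.$$
Call $u'$ *admissible* if $AZu'=r_b(z)$. Call $v'$ *admissible* if $Sv'-r_c(\lambda^k,s)\in\operatorname{Im}A^\top$.

For admissible $u'$ and $v'$, the vectors $u-u'$ and $v-v'$ are orthogonal in the inner product with weights $z_is_i$. The ratio of any two weights is at most $5/3$, and $u+v=e$. Hence
$$\max\{\|u-u'\|,\|v-v'\|\}\le1.3\,\|e-u'-v'\|.\tag{5}$$

**Lemma 4.6.** *We have $\|u\|,\|v\|\le2M$ and $t_{k+1}/t_k\le\min\{1-M^{-2},\,200M^2\omega\}$.*

*Proof.* The vectors $u'=\eta_ktZ^{-1}(x^0-x^*)$ and $v'=tS^{-1}(s^0-s^*)$ are admissible. By Lemma 4.2(i) and (4), each has $\ell_1$-norm at most $M/2$. Since $M\ge48n$, (5) gives $\|u\|,\|v\|\le2M$. Thus $\omega\le4M^2$.

Put $\ddot u=Z^{-1}\ddot z$ and $\ddot v=S^{-1}\ddot s$. The orthogonality argument for (5) gives $\|\ddot u\|,\|\ddot v\|\le3\omega$. Expanding the product as in [6, 15],
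$$x(\alpha)\circ s(\alpha)=z\circ s\circ\big[(1-\sin\alpha)e+(\ddot u\circ\ddot v-u\circ v)(1-\cos\alpha)^2-(\ddot u\circ v+u\circ\ddot v)\sin\alpha\,(1-\cos\alpha)\big].$$
Since $1-\cos\alpha\le\sin^2\alpha$, the last two terms contribute a vector of norm at most
$$\tfrac54(9\omega+1+12M)\,\omega\mu_k^z\sin^3\alpha\le50M^2\omega\mu_k^z\sin^3\alpha.$$
Thus (1) holds as long as $\alpha<\pi/2$ and $200M^2\omega\sin^3\alpha\le1-\sin\alpha$, with positivity following by continuity. The maximality of $\alpha_k$ yields
$$1-\sin\alpha_k\le200M^2\omega\sin^3\alpha_k.$$
If $\sin\alpha_k<M^{-2}$, the right side would be at most $800M^{-2}<1/2$, while the left side would exceed $1/2$. Both bounds follow. $\square$

A rescaled subspace almost splits along $B\cup N$, except near a few values of $t$. This is the singular value idea of [2].

**Lemma 4.7.** *For a subspace $\mathcal W\subset\mathbb R^n$, let $\mathcal W_t=\{(w_B,w_N/t):w\in\mathcal W\}$. There is a set $\Sigma$ of at most $\dim\mathcal W$ real numbers with the following property. If $\operatorname{dist}(\log t,\Sigma)\ge\Delta$, then for each $d\in\mathcal W_t$ there is $d'\in\mathcal W_t$ with*
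$$\|d'-(0,d_N)\|\le2^{-\Delta}\|d\|.$$

*Proof.* Choose an orthonormal basis $\{w^j\}$ of $\mathcal W$ that diagonalizes the quadratic form $\|w_N\|^2$. The vectors $w_N^j$ are mutually orthogonal, and so are the vectors $w_B^j$. Let $\Sigma$ consist of the finite values of $\log(\|w_N^j\|/\|w_B^j\|)$.

Normalizing $(w_B^j,w_N^j/t)$ gives an orthonormal basis $\{f^j\}$ of $\mathcal W_t$. Each $f^j$ has $\|f_B^j\|\le2^{-\Delta}$ or $\|f_N^j\|\le2^{-\Delta}$. Let $d'$ be the projection of $d$ onto the span of the vectors of the first kind. Then $\|d'_B\|\le2^{-\Delta}\|d'\|$ and $\|(d-d')_N\|\le2^{-\Delta}\|d-d'\|$. Adding the squares proves the claim. $\square$

*Proof of Proposition 4.1.* Write $a\lesssim a'$ for $a\le\Gamma^{O(1)}a'$. This absorbs powers of $n$ and $M$.

By (4), the dual parts of the points under consideration lie within a factor $\Gamma^2$ of $(t\mu_0/y_B,\,\mu_0/y_N)$. They are thus polarized with $B$ and $N$ exchanged. Apply Lemma 4.7 to $Y^{-1}\ker A$, and apply it with $B$ and $N$ exchanged to $Y\operatorname{Im}A^\top$. Let $\Sigma$ be the union of the two resulting sets and $\{\log t^-,\log t^+\}$. This set has at most $n+2$ elements and does not depend on $\eta_k$.

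Consider an iteration counted in the proposition, and put $\Delta=\operatorname{dist}(\log t,\Sigma)$. Suppose that $\Delta\ge1$. Choose $(\eta_kt^\pm,t^\pm)$-points $(x^\pm,s^\pm)$. The vectors
$$u^-=\frac{t}{t-t^-}Z^{-1}(z-x^-),\qquad u^+=\frac{t}{t^+-t}Z^{-1}(x^+-z)$$
are admissible. Since $t^-/t$ and $t/t^+$ are at most $2^{-\Delta}$, polarization gives
$$\|u^\pm\|\lesssim1,\qquad \|u_N^--e_N\|\lesssim2^{-\Delta},\qquad \|u_B^+\|\lesssim2^{-\Delta}.$$

The vector $d=u^--u^+$ lies in $Z^{-1}\ker A$, and $z$ is within a factor $\Gamma$ of $y(t)$. After a diagonal rescaling, Lemma 4.7 provides $d'\in Z^{-1}\ker A$ with
$$\|d'-(0,d_N)\|\le\Gamma^22^{-\Delta}\|d\|.$$
Then $u'=u^++d'$ is admissible, and $\|u'-1_N\|\lesssim2^{-\Delta}$. The same construction with $s$ and $s^\pm$ gives an admissible $v'$ with $\|v'-1_B\|\lesssim2^{-\Delta}$.

By (5), $\|u-1_N\|+\|v-1_B\|\lesssim2^{-\Delta}$, so $\omega\lesssim2^{-\Delta}$. Lemma 4.6 now gives, for some $C\ge1$,
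$$\log t_k-\log t_{k+1}\ge\max\{M^{-2},\ \Delta-C\log\Gamma\}.\tag{6}$$
This inequality also holds when $\Delta<1$.

The set $\Sigma$ divides $[\log t^-,\log t^+]$ into at most $n+1$ pieces. By (6), each piece contains $O(M^2\log\Gamma)$ counted iterations with $\Delta\le2C\log\Gamma$. Every other counted iteration decreases $\log t$ by at least $\Delta/2\ge1$. In the upper half of a piece, such an iteration multiplies the distance from the upper end by at least $3/2$. In the lower half, it at least halves the distance to the lower end or leaves the piece. Each piece therefore contains $O(\log(2+\log(t^+/t^-)))$ of these iterations. $\square$

## 5 Extremal problems

In this section $\beta\le1/(50\sqrt n)$, so Lemma 4.1 applies. We use the logarithmic parameters
$$\sigma=\log t,\qquad h=-\log\eta\in[0,\infty],$$
and write $\sigma_k$ and $h_k$ for their values at iteration $k$. We say that iteration $k$ *covers* $[\sigma_{k+1},\sigma_k]$.

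### 5.1 Problems defined by circuits

A *circuit of size $g$* is a list of functions $F_1,\dots,F_g$ of $(\sigma,\chi)$. It starts with $F_1=0$, $F_2=\sigma$ and $F_3=\chi$. Each later function is a *gate*
$$F_j=\max\{F_{j'},F_{j''}+d\}\qquad\text{or}\qquad F_j=\min\{F_{j'},F_{j''}+d\},$$
where $j',j''<j$ and $d$ is an integer. For a circuit and an integer $D\ge1$, consider the following LP problem in nonnegative variables:
$$\begin{aligned}\min\ x_2\quad\text{subject to}\quad&x_1=1,\qquad x_3-2^{-D}x_2=0,\\&x_j=x_{j'}+2^dx_{j''}&&\text{for each max gate},\\&x_j+w_j=2x_{j'},\quad x_j+w_j'=2^{d+1}x_{j''}&&\text{for each min gate}.\end{aligned}\tag{7}$$
The *profiles* of $x_j$, $w_j$ and $w_j'$ are $F_j$, $F_{j'}$ and $F_{j''}+d$, respectively. From now on, the vector $x$ includes the slack variables, so $n\le3g$.

For $t,q\in[0,1]$, define a vector $\xi(t,q)$ as follows. Put $(\xi_1,\xi_2,\xi_3)=(1,t,q)$. At a max gate put $\xi_j=\xi_{j'}+2^d\xi_{j''}$, and at a min gate put $\xi_j=\min\{\xi_{j'},2^d\xi_{j''}\}$. The slacks are determined by (7). They lie in $[\xi_{j'},2\xi_{j'}]$ and $[2^d\xi_{j''},2^{d+1}\xi_{j''}]$, respectively.

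The initial point is
$$x^0=\xi(1,1),\qquad\lambda^0=0,\qquad s^0=(X^0)^{-1}e.$$
Thus $\mu_0=1$, and $x^0$ violates only the second equation of (7). Algorithm 1 is invariant under positive rescaling of the variables, so the initial point could equally be made $(e,0,e)$.

The next lemma is a quantitative version, with two parameters, of the tropical description of the central path in [1].

**Lemma 5.1.** *Problem (7) satisfies Assumption 2.1 with $\rho=2$. If $x$ is an $(\eta t,t)$-point and its $i$th variable has profile $G$, then*
$$|\log x_i-G(\sigma,\chi)|\le C_1g,\qquad\text{where }\chi=\sigma-\min\{h,D\}.$$

*Proof.* Each equation contains a variable absent from the earlier equations, which gives (A2). The point $\xi(1,2^{-D})$ is positive and feasible. Induction over the gates shows that $Ay=0$, $y\ge0$ and $c^\top y\le0$ imply $y=0$. By the theorem of the alternative for strict inequalities [4], the dual has an interior feasible point. This gives (A1).

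The triple $x^*=\xi(0,0)$, $\lambda^*=0$, $s^*=c$ is optimal. Monotonicity of the gates and the bounds on the slacks give $\xi(t,q)\le2x^0$. Also $c\le s^0$. This gives (A3).

Put $p=\eta t$, $q=2^{-D}t+(1-2^{-D})p$ and $\xi=\xi(t,q)$. Then $r_b(\xi)=p\,r_b(x^0)$ and $\chi\le\log q\le\chi+1$. Induction over the gates gives $|\log\xi_i-G(\sigma,\chi)|\le g$. It remains to compare $x$ with $\xi$.

By Lemma 4.2(i), $x_2=x^\top s^*\le Qt$. Hence $x_3=2^{-D}x_2+(1-2^{-D})p\le Qq$. The other equations of (7) hold exactly, and induction gives $x\le2^gQ\xi$.

Conversely, $\xi-\hat x\in\ker A$, so
$$s^\top\xi\le s^\top\hat x+\hat s^\top\xi\le Qt+t+2nt\le2Qt.$$
By (4), $\xi\le Mx$. Since $Q$ and $M$ are $O(g)$, the proof is complete. $\square$

We also use direct sums of problems (7), in which the variables are disjoint and the objectives are added. Assumption 2.1 still holds with $\rho=2$. A $(p,t)$-point of the sum restricts to a $(p,t)$-point of each summand. The next two lemmas concern a sum of one or more such problems, with circuits of size at most $g$.

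**Lemma 5.2.** *Let $G$ be a profile, and put $f(\sigma)=G(\sigma,\sigma-\min\{h_k,D\})$.*

*(i) On any interval $[\sigma',\sigma'']\subset[\sigma_{k+1},\sigma_k]$, at least one of $f(\sigma)$ and $\sigma-f(\sigma)$ increases by at most $C_2g$.*

*(ii) If $f(\sigma)-\sigma/2$ stays within $1/2$ of a constant on an interval $W$, then iteration $k$ covers a part of $W$ of length at most $C_3g$.*

*Proof.* The function $f$ is continuous and piecewise affine with slopes $0$ and $1$. Hence both $f$ and $\sigma-f$ are nondecreasing.

Apply Lemma 4.3 at $t=2^{\sigma'}$, and apply Lemma 5.1 to this arc point and to $z^k$. The first alternative of Lemma 4.3 bounds the increase of $f$ on $[\sigma',\sigma_k]$ by $2C_1g+2$. The second bounds the increase of $\sigma-f$ by $2C_1g+3$. This proves (i).

On a subinterval of $W$ of length $\Lambda$, both functions increase by at least $\Lambda/2-1$. This proves (ii). $\square$

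The momentum term increases $h$ at a definite rate.

**Lemma 5.3.** *Let $M'=O(g)$ be the largest value of $M$ among the summands. For $1\le k<K_\beta$,*
$$h_k\ge h_{k-1}+\frac{\beta}{M'}\left(1-\frac{t_k}{t_{k-1}}\right)\ge h_{k-1}+\frac{\beta}{M^3}.$$

*Proof.* We may assume that $\eta_{k-1}>0$. Put $\kappa=p_{k-1}/p_k\ge t_{k-1}/t_k>1$. Lemma 4.2(ii), applied to each summand, gives $x^{k-1}\le M'\kappa x^k$. Hence $0<\|X_k^{-1}\delta^k\|_\infty\le M'\kappa$.

The momentum is accepted by Lemma 4.1, so (3) gives
$$1-\eta_k/\eta_{k-1}\ge(\beta/M')(1-1/\kappa).$$
This proves the first inequality. The second follows from $M'\le M$ and Lemma 4.6. $\square$

Both constructions use the *fold*
$$\Phi_d(U,V)=(\max\{U,V-d\},\ \min\{V,U+d\}),$$
which adds two gates and four variables. If $0\le V-U\le2d$, the fold preserves $U+V$ and replaces $V-U$ by $\min\{V-U,\,2d-(V-U)\}$.

For powers of two $a\ge a'\ge1$, let $\Phi_{a\to a'}$ apply $\Phi_{a/2},\Phi_{a/4},\dots,\Phi_{a'}$ in this order. It is the identity if $a=a'$. If the input satisfies $0\le V-U\le a$, then by induction the pair $(U',V')$ obtained after the stage $\Phi_d$ satisfies
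$$U'+V'=U+V,\qquad V'-U'=\operatorname{dist}(V-U,\,2d\mathbb Z)\le d.\tag{8}$$
In particular, an input with $U=V$ passes unchanged through every stage.

### 5.2 Proof for Theorem 3.2

Let $\ell=2^r$, and let $H$ be the largest power of two not exceeding $\sqrt{\beta\ell}$. Then $1\le H\le\ell/4$. Put $D=2H$ and $\epsilon=2^{-\ell/2}$, and define
$$(U(\sigma),V(\sigma))=\Phi_{\ell\to H}(\sigma,0).$$
The circuit computes $(U(\sigma),V(\sigma))$ and $(U(\chi),V(\chi))$, followed by
$$T=\max\{U(\sigma),V(\chi)\},\qquad(U^*,V^*)=\Phi_{H\to1}(U(\sigma),T).$$
Problem (7) has $n\le8r+4\le9r$ variables, so $\beta\le1/(50\sqrt n)$. By (8),
$$\frac{\sigma-H}2\le U(\sigma)\le V(\sigma)\le\frac{\sigma+H}2\qquad(-\ell\le\sigma\le0).\tag{9}$$

*Without momentum.* Here $h_k=0$, so $\chi=\sigma$ and $T=V(\sigma)$. By (8), $|V^*-\sigma/2|\le1/2$ on $[-\ell/2,0]$. Lemma 5.2(ii) gives $K_0=\Omega(\ell/r)$.

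*With momentum.* By Lemma 5.3, only $O(r^3H/\beta)$ iterations have $h_k<D$.

If $h\ge D$, then $\chi=\sigma-2H$, independently of $h$. For $\sigma\in[-\ell/2,0]$, (9) gives
$$V(\chi)\le(\sigma-H)/2\le U(\sigma).$$
Thus $T=U(\sigma)$, and every gate in the last group of folds equals $U(\sigma)$. By (8), the other gates have breakpoints only at multiples of $H$.

Every profile is therefore affine, with slope $0$ or $1$, on each of $\ell/(2H)$ intervals of length $H$. By Lemma 5.1, the corresponding intervals of $t$ are $2^{O(r)}$-polarized for $E=[0,2^{-D}]$. Since $n$ and $M$ are $O(r)$, Proposition 4.1 allows $O(r^4)$ iterations with $h_k\ge D$ in each of them. In total,
$$K_\beta=O\left(\frac{r^3H}{\beta}+\frac{r^4\ell}{H}\right)=O\big(r^4\sqrt{\ell/\beta}\big).\qquad\square$$

The lower bound does not depend on how the original path is followed.

**Corollary 5.1.** *For the problem of Theorem 3.2, every piecewise linear curve of $(t,t)$-points from $t=1$ to $t=\epsilon$ has $\Omega(L/r)$ segments.*

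*Proof.* Let the $i$th variable have profile $V^*$. At every $(t,t)$-point with $t\in[\epsilon,1]$, it lies within a factor $2^{O(r)}$ of $\sqrt t$. Since $r_b(x^0)\ne0$, the parameter $t$ is affine along each segment.

Let $x'$ and $x''$ lie on one segment, with parameters $\epsilon\le t'<t''$. The point of that segment with $t=\sqrt{t't''}$ satisfies
$$2^{-O(r)}(t't'')^{1/4}\le x_i\le x_i'+(t/t'')x_i''\le2^{O(r)}\sqrt{t'}.$$
Hence $\log(t''/t')=O(r)$. $\square$

Replacing the constants in (4) by any other positive constants changes only the implied constants in Lemma 5.1 and in this corollary.

### 5.3 Proof for Theorem 3.3

We now reverse the mechanism. Drift activates folds, the folds force additional iterations, and these iterations create more drift.

Let $H=D=2^r$, $J=r^8$ and $\ell_j=-jH$. For $j=1,\dots,J$, the $j$th circuit computes
$$\max\{\sigma,\ell_j\},\qquad U_j=\min\{\sigma,\max\{\chi,\ell_j\}\},\qquad(U_j^*,V_j^*)=\Phi_{H\to1}(U_j,\sigma).$$
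Take the direct sum of the $J$ problems (7). Then $g=\Theta(r)$ and $n=(4r+8)J$. Put $\epsilon=2^{\ell_J}$ and $\beta=1/(50\sqrt n)$. Since $\sigma-H\le\chi\le U_j\le\sigma$, formula (8) applies to all the folds.

*Without momentum.* Here $\chi=\sigma$, so $U_j=\sigma$, and every gate in the folds equals $\sigma$. All profiles are therefore affine on each interval $[\ell_j,\ell_{j-1}]$. Lemma 5.1 and Proposition 4.1, with $\log\Gamma=O(r)$, give
$$K_0=O(JnM^2r)=O(n^4).$$

*With momentum.* Apply Lemma 5.2(i) to the gate $\max\{\sigma,\ell_j\}$. For large $r$ we have $H>C_2g$, so
$$\text{no iteration covers all of }[\ell_{j+1},\ell_{j-1}]\qquad(1\le j\le J).\tag{10}$$
For $0\le j<J$, let $k_j$ be the iteration with $\sigma_{k_j+1}<\ell_j\le\sigma_{k_j}$, and put
$$a_j=\min\{H,h_{k_j}\},\qquad W_j=[\ell_{j+1},\,\ell_{j+1}+a_j]\subset[\ell_{j+1},\ell_j].$$
The sequence $a_j$ is nondecreasing. By (10), $k_2\ge1$, so Lemma 5.3 gives $a_2\ge\beta/M^3\ge r^{-O(1)}$.

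The interval $W_j$ is covered by iterations $k\ge k_j$, and these have $\min\{h_k,D\}\ge a_j$. For such an iteration and for $\sigma\in W_j$, we have $\chi\le\ell_{j+1}\le\sigma$. Hence $U_{j+1}=\ell_{j+1}$, and (8) gives
$$|V_{j+1}^*-(\sigma+\ell_{j+1})/2|\le1/2.$$
By Lemma 5.2(ii), the part of $W_j$ covered by iteration $k$ has length
$$\Lambda_k\le C_3g.\tag{11}$$

Suppose that $j+3<J$. By (10), $k_{j+3}\ge k_{j+1}+1$. We may take $C_3\ge1$. Concavity and (11) then give
$$1-\frac{t_{k+1}}{t_k}\ge1-2^{-\Lambda_k}\ge\frac{\Lambda_k}{2C_3g}.$$
The lengths $\Lambda_k$ for $k_j\le k\le k_{j+1}$ sum to $a_j$. Summing the corresponding increments in Lemma 5.3, we obtain
$$a_{j+3}\ge\min\{H,(1+\kappa)a_j\},\qquad\kappa=\frac{\beta}{2C_3gM'}=\Theta(r^{-13/2}).$$
Now $\kappa J=\Theta(r^{3/2})$, whereas $\log(H/a_2)=O(r)$. Therefore $a_{J-1}=H$ for large $r$. The run must cover $W_{J-1}=[\ell_J,\ell_{J-1}]$ before it stops, so (11) gives
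$$K_\beta\ge\frac{H}{C_3g}=\Omega(2^r/r).\qquad\square$$

## 6 Conclusion

Up to factors polynomial in $n$ and $\log L$, the momentum term of Iida and Yamashita can reduce $K_0$ iterations to $\sqrt{K_0/\beta}$, and it can do no better. It can also turn polynomially many iterations into exponentially many. Both effects come from the faster decrease of the primal residual, and both disappear when the initial point is primal feasible.

Our examples use very high accuracy and $\beta=O(n^{-1/2})$, and we have not optimized the polynomial factors. The results concern the neighborhood-based algorithm in exact arithmetic. They do not cover the Mehrotra-type variant in [6].

Two questions remain. The first is whether the same separations occur for a fixed $\beta$, when the acceptance test may fail. The second is whether a restarting rule can keep the quadratic speedup and exclude the slowdown, other than by running both methods side by side.
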